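# Parallel solutions for ordinal scheduling: how many are needed for a given competitive ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordinal makespan scheduling on $m$ identical machines, jobs are assigned when only the order of their sizes is known. An algorithm with parallel solutions fixes several assignments, and on each input it is charged for the best one. We determine the logarithm of the number of solutions needed for competitive ratio $1+\varepsilon$, up to a factor of $O(\log^3\frac1\varepsilon)$, for all $m\ge2$ and $0<\varepsilon<\frac13$. Up to this factor, it is $\sqrt{m/\varepsilon}$ for $m\le\frac1\varepsilon$, and $\frac1\varepsilon\log(2m\varepsilon)$ for larger $m$. The bounds on the logarithm match up to constant factors for every fixed $m$, and also for all $m\ge1/\varepsilon^2$. In particular, for every fixed $m\ge 2$, the best competitive ratio with $M$ solutions is $1+\Theta(1/\log^2M)$. The earlier lower bound, for two machines, was $1+\Omega(1/M^2)$. We also show that $\frac43$ is exactly the best ratio that a bounded number of solutions can guarantee for all $m$.

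## 1 Introduction

An input of ordinal scheduling on $m\ge2$ identical machines is a sequence of job sizes $p_1\ge p_2\ge\cdots\ge0$, where $p_1>0$ and only finitely many sizes are positive. Such a sequence is called a *realization*. A *solution* assigns every index $j\ge1$ to a machine, and it is chosen without seeing the realization. The load of a machine is the total size of its jobs, and the *completion time* of a solution is its largest load. We let $\lambda$ denote the completion time of an optimal offline schedule for the realization.

The competitive ratio of a solution is the supremum, over all realizations, of its completion time divided by $\lambda$. Liu, Sidney and van Vliet [12] proved that the best ratios for two and three machines are $\frac43$ and $\frac75$, and they gave an upper bound of $\frac53$ for all $m$. The same question arises in the fair allocation of chores [2]. In that setting, Feige and Huang [7] reduced the upper bound to $\frac85$. Lin, Sun and Wu [11] recently showed how to compute the best ratio for every $m$, and proved that it converges to approximately $1.527$.

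Epstein [6] studied ordinal algorithms with *parallel solutions*. Such an algorithm is a list of $M$ solutions, and its cost for a realization is the smallest of their completion times. Equivalently, it receives $\log M$ bits of advice. For $M=2$, she obtained the tight ratios $\frac54$ and $\frac43$ for two and three machines, upper bounds for four and five machines, and a lower bound of $\frac43$ for all $m\ge3$. For general $M$, she proved a lower bound of $1+\Omega(1/M^2)$ on two machines. This leaves open how quickly additional solutions make up for the unknown sizes. For example, it allows the possibility that polynomially many solutions in $\frac1\varepsilon$ give the ratio $1+\varepsilon$.

Parallel solutions were studied earlier in online scheduling [10, 1], where jobs arrive in an arbitrary order and reveal their sizes. Albers and Hellwig [1] achieved the ratio $\frac43+\varepsilon$ with a number of schedules that depends only on $\varepsilon$, and showed that a ratio below $\frac43$ requires $\Omega(m)$ schedules. They achieved the ratio $1+\varepsilon$ with $(m/\varepsilon)^{O(\log(1/\varepsilon)/\varepsilon)}$ schedules, by guessing the number of jobs of each rounded size. This last method also works in the ordinal model. Their lower bounds do not assume sorted inputs, so they do not apply here directly.

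In this work, we study the trade-off for all numbers of machines and solutions. Let $M(m,\varepsilon)$ be the smallest number of solutions of an ordinal algorithm with competitive ratio at most $1+\varepsilon$, and let $B(m,\varepsilon)=\log M(m,\varepsilon)$. Logarithms are to base $2$. Define
$$
\Phi(m,\varepsilon)=\begin{cases}\sqrt{m/\varepsilon}&\text{if } m\le 1/\varepsilon,\\[2pt] \frac1\varepsilon\log(2m\varepsilon)&\text{if } m>1/\varepsilon.\end{cases}
$$
Our main result (Theorem 17) is that there are absolute constants $c_1,c_2>0$ such that, for all $m\ge2$ and $0<\varepsilon<\frac13$,
$$
c_1\,\Phi(m,\varepsilon)\ \le\ B(m,\varepsilon)\ \le\ c_2\,\Phi(m,\varepsilon)\log^3\tfrac1\varepsilon .
$$
We remove the logarithmic factor at both ends of the range of $m$, though not in between. For fixed $m$, we get $M(m,\varepsilon)=2^{\Theta(1/\sqrt\varepsilon)}$. Thus, already for two machines, the required number of solutions is exponentially larger than the lower bound of [6]. For $m\ge1/\varepsilon^2$, we get $M(m,\varepsilon)=m^{\Theta(1/\varepsilon)}$. The restriction $\varepsilon<\frac13$ is necessary, since we show that a constant number of solutions achieves the ratio $\frac43$ for every $m$. As a by-product, we reduce the number of online schedules in [1] to $(m/\varepsilon)^{O(1/\varepsilon)}$.

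The main difficulty in the upper bound is that, for $m$ much smaller than $\frac1\varepsilon$, the advice is too short to specify the rounded sizes. We show that when there are many distinct sizes, they need not be specified. Most jobs can then be assigned in consecutive blocks, and a few small sets of jobs correct all loads exactly. This part builds on the theory of dense subset sums, in particular on Sárközy [13], Galil and Margalit [9], Bringmann and Wellnitz [4], and Chen, Mao and Zhang [5]. For large $m$, we combine a variant of linear grouping [8] with rounding in the style of Beck and Fiala [3].

For the lower bound, we mark a set of jobs by slightly increasing their sizes, without changing their order. Every nearly optimal solution has to identify almost all of the marked jobs.

## 2 Preliminaries

This section explains how we count solutions, and how the smallest jobs are assigned. We write $W=\sum_jp_j$, so $W\le m\lambda$. The total size of a set $X$ of jobs is denoted by $p(X)$.

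To prove an upper bound, we take an arbitrary realization and give a short *description* of a good solution for it. A description is a binary string from which a fixed rule constructs the solution. The rule knows $m$ and $\varepsilon$, but not the realization. If all descriptions have at most $b$ bits, then the list of all described solutions is an ordinal algorithm with fewer than $2^{b+1}$ solutions. An integer $x\ge0$ is written in self-delimiting form with $O(\log(x+2))$ bits. As usual in competitive analysis, running time is not restricted.

The next lemma extends an assignment of a prefix of the jobs by a weighted round robin.

**Lemma 1.** *Suppose that jobs $1,\dots,n$ are assigned, and that machine $i$ has load at most $\ell_i$. Let $Q=\sum_{j>n}p_j$, and let $C$ satisfy $\sum_i\ell_i+Q<mC$. There is an assignment of the remaining jobs, depending only on $n$, $C$ and $\ell_1,\dots,\ell_m$, in which machines with $\ell_i\ge C$ receive no further jobs, and all other machines have final loads of at most $C+p_{n+1}$.*

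**Proof.** Let $r_i=\max\{0,C-\ell_i\}$ and $r=\sum_ir_i$, so $r>Q$. Let $n_i(t)$ be the number of jobs among $n+1,\dots,n+t$ that machine $i$ receives. Since $\sum_in_i(t-1)<t$, some machine satisfies $n_i(t-1)<tr_i/r$. Job $n+t$ is assigned to the first such machine. Then $n_i(t)\le tr_i/r+1$ for all $t$, and a machine with $r_i=0$ receives nothing. With $d_t=p_{n+t}-p_{n+t+1}\ge0$, the load added to machine $i$ is
$$
\sum_{t\ge1}n_i(t)\,d_t\le\frac{r_i}r\sum_{t\ge1}t\,d_t+\sum_{t\ge1}d_t=\frac{r_i}r\,Q+p_{n+1}\le r_i+p_{n+1}.\qquad\blacksquare
$$

In Sections 3.1–3.3, we choose a positive integer $T$ and scale the realization so that $\lambda=T$. A job is *large* if its size is at least $1$, and *small* otherwise. For $c=1,\dots,T$, *class* $c$ consists of the jobs with sizes in $[c,c+1)$, and $N_c$ is their number. Each class is an interval of indexes, and
$$
\sum_{c=1}^Tc\,N_c\le mT.\tag{1}
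$$
In particular, there are at most $mT$ large jobs.

**Lemma 2.** *Let $E\ge2$. An assignment of the large jobs with loads of at most $T+E$ can be extended to a solution with completion time at most $T+E$, using $O(m\log(T+E))$ additional bits.*

**Proof.** We describe the numbers $\ell_i$ obtained by rounding the loads up to integers. Since $\sum_i\ell_i+Q<W+m\le m(T+1)$, Lemma 1 applies with $C=T+1$. ∎

## 3 Algorithms with many solutions

We present three algorithms with ratio $1+\varepsilon$, for different ranges of $m$, and then an algorithm with ratio $\frac43$. Throughout this section, $0<\varepsilon\le1$.

### 3.1 A fixed number of machines

We rearrange an optimal schedule so that, in all but $m$ classes, each machine receives an interval of jobs. For the remaining classes we use the following theorem of Tijdeman [14]. If $x_{ij}\ge0$ and $\sum_ix_{ij}=1$ for every job $j$, then the jobs can be assigned so that, for all $i$ and $t$, the number of jobs of machine $i$ among the first $t$ jobs differs from $\sum_{j\le t}x_{ij}$ by less than $1$.

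**Theorem 3.** *For every fixed $m$, we have $B(m,\varepsilon)=O(1/\sqrt\varepsilon)$, where the constant depends on $m$.*

**Proof.** Let $T=\lceil3m/\varepsilon\rceil$, and fix an optimal schedule. Let $N_{ic}$ be the number of jobs of class $c$ on machine $i$, and let $v_c\in\mathbb R^m$ be the vector of loads that class $c$ contributes. For a permutation $\pi$ of the machines, the *$\pi$-assignment* of class $c$ gives the first $N_{\pi(1)c}$ jobs of the class to machine $\pi(1)$, the next $N_{\pi(2)c}$ jobs to machine $\pi(2)$, and so on. Let $v_{c\pi}$ be its load vector.

Consider all assignments of class $c$ with the cardinalities $N_{ic}$. For any $y\in\mathbb R^m$, the inner product of $y$ with the load vector is maximized by a $\pi$-assignment that orders the machines by non-increasing $y_i$. Thus no hyperplane separates $v_c$ from the vectors $v_{c\pi}$, and $v_c$ lies in their convex hull. The following system is therefore feasible, where $c$ ranges over the non-empty classes:
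$$
\alpha_{c\pi}\ge0,\qquad\sum_\pi\alpha_{c\pi}=1\ \text{ for every }c,\qquad\sum_{c,\pi}\alpha_{c\pi}v_{c\pi}=\sum_cv_c .
$$
In a basic solution, the number of positive variables exceeds the number of non-empty classes by at most $m$. Call a class *mixed* if it has more than one positive variable. There are at most $m$ mixed classes, with at most $2m$ positive variables in total. For every other class, we use the $\pi$-assignment with $\alpha_{c\pi}=1$.

In each mixed class, round the positive variables up or down to multiples of $\frac1{mT}$, keeping their sum equal to $1$. For every $\pi$, coordinate $i$ of $v_{c\pi}$ lies in $[cN_{ic},\,cN_{ic}+mT]$. Hence the rounding changes each load by at most $2m$ in total.

The rounded variables define a fractional assignment of each mixed class. We replace it by the lexicographically first assignment that satisfies Tijdeman's bound. Machine $i$ receives exactly $N_{ic}$ jobs, since its fractional number of jobs is this integer. The sizes in a class differ by less than $1$, so summation by parts shows that each load changes by at most $1$ per mixed class. All loads are now at most $T+3m$. By Lemma 2, we obtain a solution with completion time at most $T+3m\le(1+\varepsilon)T$.

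The description lists the cardinalities and permutations of the non-empty classes in order, and the rounded variables of the mixed classes. For fixed $m$, its length is $O(\log T+\sum_c\log(1+N_c))$. Let $S=\sqrt{mT}$. For $c\le S$, we have $1+N_c\le\frac Sc\big(1+\frac{cN_c}S\big)$, so $\ln(1+N_c)\le\ln\frac Sc+\frac{cN_c}S$. For $c>S$, we have $\ln(1+N_c)\le\frac{cN_c}S$. Using (1) and $\sum_{c\le S}\ln\frac Sc\le S$, we get $\sum_c\ln(1+N_c)\le2S=O(1/\sqrt\varepsilon)$. ∎

### 3.2 At most $1/\varepsilon$ machines

Describing every machine in every class is too expensive when $m$ grows. We use the additive structure of the sizes instead.

We first consider jobs with integer sizes in $[U,2U]$, where $U\ge m$ is an integer. Let
$$
\Lambda=\log(8U),\qquad H=\big\lceil18\Lambda\sqrt{mU}\,\big\rceil,\qquad L=5\sqrt{U/m}.
$$
Note that $m\le mL\le H$. Our goal is to reproduce any attainable vector of loads exactly, with a description consisting of $O(H)$ integers.

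**Lemma 4.** *Let $D\subseteq\{1,\dots,U\}$ be non-empty, with greatest common divisor $g$. For every integer $0\le x\le4U$, the number $gx$ is a sum of at most $10U/|D|$ terms from $D\cup(-D)$, with repetitions allowed.*

**Proof.** Let $\mu=\max D$, so $g|D|\le\mu\le U$. Form a graph on the multiples of $g$ modulo $\mu$, joining two residues if they differ by an element of $D$. The graph is connected and has at most $U$ vertices. Each closed neighborhood has at least $|D|$ vertices, because the elements of $D$ are distinct modulo $\mu$.

Take a shortest path from $0$ to the residue of $gx$, and let $\ell$ be its length. The vertices at positions $0,3,6,\dots$ have disjoint closed neighborhoods, so $\ell\le3U/|D|$. The path gives a sum $y$ of $\ell$ terms with $y\equiv gx\pmod\mu$ and $|y|\le\ell\mu$. We reach $gx$ by adding $|gx-y|/\mu\le\ell+4U/|D|$ copies of $\mu$ or of $-\mu$. ∎

The next lemma provides the sets that correct the loads. Its first step finds a small set whose subset sums contain a long arithmetic progression. Such sets were found by Chen, Mao and Zhang [5, Theorem 1.4], and we give a short direct proof of the version needed here. Its second step is the standard covering of residues, as in [4].

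**Lemma 5.** *Let $X$ be a set of jobs with integer sizes in $[U,2U]$, all divisible by $d$. Suppose that $X$ has at least $H$ distinct sizes, and that for every prime $q$, at least $L$ jobs of $X$ have sizes not divisible by $dq$. Then there are a set $R\subseteq X$ with $|R|\le L$ and an integer $s\ge0$, such that every multiple of $d$ in $[s,s+2U]$ is the total size of a subset of $R$.*

**Proof.** Select $H$ jobs with distinct sizes. For each difference in $\{1,\dots,U\}$, count the pairs of selected jobs whose sizes have this difference. Let $\rho_1\ge\cdots\ge\rho_U$ be the sorted counts. Their sum is $H(H-1)/2$, and each is at most $H-1$. Thus
$$
\sum_{t\ge H/4}\rho_t\ge \frac{H(H-1)}4\ge \frac{H^2}8.
$$
Since $\sum_{t\le U}\frac1t\le\Lambda$, there is an index $t\ge H/4$ with
$$
\rho_t\ge\frac{H^2}{8\Lambda t}>\frac{40\Lambda U}t.\tag{2}
$$
Let $D$ consist of the $t$ most frequent differences, and let $g=\gcd D$. Then $d$ divides $g$, and $g\le U/t$.

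*The progression.* There are at most $\Lambda$ integers $a\ge0$ with $2^a\le4U$. For each of them, write $g2^a$ as a signed sum by Lemma 4. For every term of every sum, choose a pair of selected jobs whose difference is the absolute value of the term, so that all chosen pairs are disjoint. This is possible by (2): at most $20\Lambda U/t$ jobs are used, and each belongs to at most two pairs with a given difference.

For a fixed $a$, let $Y_a$ contain the larger job of each positive term and the smaller job of each negative term. Let $Y'_a$ contain the other jobs of these pairs. Then $p(Y_a)-p(Y'_a)=g2^a$. Let $R'$ be the union of all these sets, and let $s_0=\sum_ap(Y'_a)$, which is a multiple of $d$. By taking one of $Y_a$ and $Y'_a$ for each $a$, we obtain a subset of $R'$ of total size $s_0+gx$, for every integer $0\le x\le4U$.

*The residues.* Let $G$ be the group of multiples of $d$ modulo $g$. We construct a set $R''\subseteq X\setminus R'$ of fewer than $g$ jobs, whose subset sums cover $G$. The set $R=R'\cup R''$ then has size less than
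$$
\frac{20\Lambda U}t+\frac Ut\le\frac{84\Lambda U}H\le L.
$$
Start with $R''=\emptyset$, and let $\Gamma\subseteq G$ be the set of residues of its subset sums. If $\Gamma\ne G$, then $\{x\in G:\Gamma+x=\Gamma\}$ is a proper subgroup. It therefore consists of multiples of $dq$, for some prime $q$ dividing $g/d$. Fewer than $L$ jobs have been used, so some unused job has a size not divisible by $dq$. Adding this job to $R''$ enlarges $\Gamma$. After fewer than $g$ additions, $\Gamma=G$.

Let $s=s_0+2Ug$, and let $y\in[s,s+2U]$ be a multiple of $d$. Some subset of $R''$ has total size $y''\equiv y-s_0\pmod g$, where $0\le y''\le2Ug$. Then $y-y''=s_0+gx$ for an integer $0\le x\le4U$, and this is the total size of a subset of $R'$. ∎

**Lemma 6.** *Consider $n\ge1$ sorted jobs with integer sizes in $[U,2U]$, where $U\ge m$, and any assignment of them to the machines. There is an assignment with exactly the same load on every machine that can be described, given $m$, $U$ and $n$, by $O(H\log(nU))$ bits.*

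**Proof.** Initially all jobs are *active*. We will *freeze* some jobs, which means that they stay on their original machines and are no longer active. As long as there are active jobs and one of the following rules applies, we apply it.

1. If a machine has at least one active job but fewer than $4L$, freeze its active jobs.
2. Let $d$ be the greatest common divisor of the active sizes. If, for some prime $q$, at most $mL$ active jobs have sizes not divisible by $dq$, freeze these jobs.

The second rule removes an almost divisor, as in [9, 4]. Each application of it at least doubles $d$, unless no active jobs remain. Since $d$ never decreases and $d\le2U$, it is applied at most $\Lambda$ times. The first rule is applied at most once per machine. Thus at most $(4+\Lambda)mL=O(H)$ jobs are frozen. The description lists their indexes and machines. Let $\tau_i$ be the total size of the remaining active jobs of machine $i$. One more bit states which of the following cases holds.

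*Case 1: there are fewer than $2H$ distinct active sizes.* We describe these sizes, their multiplicities among the active jobs, and $\tau_1,\dots,\tau_m$. Since the jobs are sorted, this determines the size of every active job. We use the lexicographically first assignment of the active jobs with loads $\tau_1,\dots,\tau_m$.

*Case 2: there are at least $2H$ distinct active sizes.* Denote the machines that have active jobs by $1,\dots,k$, in their original order. Let $d$ be the greatest common divisor of the active sizes. Each of $\tau_1,\dots,\tau_k$ is a multiple of $d$. Each is also at least $4LU$, since the first rule does not apply.

Apply Lemma 5 repeatedly to obtain disjoint sets $R_1,\dots,R_{k-1}$ of active jobs, with integers $s_1,\dots,s_{k-1}$. At most $(m-1)L\le H$ jobs are removed in this process, so at least $H$ distinct sizes always remain. Since the second rule does not apply, for each prime $q$ at least $L$ remaining jobs have sizes not divisible by $dq$. The hypotheses of the lemma therefore hold each time. The interval $[s_i,s_i+2U]$ contains a multiple of $d$, so
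$$
s_i\le p(R_i)\le2LU.\tag{3}
$$
The active jobs outside these sets are called *ordinary*.

We fill machines $i=1,\dots,k-1$ in order. Let $y$ denote the amount still missing from the target $\tau_i$. It is always a multiple of $d$.

- First, if $i>1$, machine $i$ receives the unassigned jobs of $R_{i-1}$. By (3), we then have $y\ge2LU\ge s_i$.
- Next, as long as $y>s_i+2U$, it receives the unassigned ordinary job of smallest index. Since sizes are at most $2U$, this ends with $y\in[s_i,s_i+2U]$.
- Finally, it receives a subset of $R_i$ of total size exactly $y$.

The ordinary jobs cannot run out in the second step. Indeed, the unassigned active jobs have total size $y+\tau_{i+1}+\cdots+\tau_k$, where $y>0$. By (3), the sets $R_i,\dots,R_{k-1}$ account for at most $\tau_{i+1}+\cdots+\tau_k$ of this total. Machine $k$ receives all active jobs that are left, and their total size is $\tau_k$.

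The description lists the indexes and machines of the at most $H$ jobs of $R_1,\dots,R_{k-1}$, and the number of ordinary jobs of each machine. The ordinary jobs are exactly the unlisted ones, and they are assigned in consecutive blocks, so this determines the assignment.

In both cases the description consists of $O(H)$ integers, each at most $2nU$. ∎

**Theorem 7.** *For $2\le m\le1/\varepsilon$, we have $B(m,\varepsilon)=O\big(\sqrt{m/\varepsilon}\,\log^3\frac1\varepsilon\big)$.*

**Proof.** Let $U=T=\lceil2/\varepsilon\rceil\ge m$. For $a=0,\dots,\lfloor\log T\rfloor$, let group $a$ consist of the jobs with sizes in $[2^a,2^{a+1})$. Round these sizes up to multiples of $2^a/T$. Each size grows by a factor of at most $1+\frac1T$. Thus, in an optimal schedule, the rounded large jobs contribute at most $T+1$ to each machine.

In units of $2^a/T$, the rounded sizes of group $a$ are integers in $[U,2U]$. We apply Lemma 6 to each group separately. This preserves the rounded loads, so the actual loads of the large jobs are at most $T+1$. Lemma 2 gives a solution with completion time at most $T+2\le(1+\varepsilon)T$.

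There are $O(\log T)$ groups. Each is an interval of at most $mT\le T^2$ indexes, and we include its length in the description. Each group requires $O(H\log T)=O(\sqrt{mT}\log^2T)$ bits, and Lemma 2 adds $O(m\log T)$ bits. ∎

### 3.3 A large number of machines

For large $m$, we describe upper estimates of the sizes, and use an optimal schedule for the estimates. A single estimate may have a large relative error. We only control prefix sums of the errors within each class, and the next lemma distributes these errors among the machines.

**Lemma 8.** *Let $z$ be a vector indexed by the large jobs, whose coordinates within each class differ by at most $1$. Let $P$ be the convex hull of the vectors obtained from $z$ by permuting coordinates within classes. For every $\xi\in P$ and every partition $J_1,\dots,J_m$ of the large jobs, there is a vertex $z'$ of $P$ with $\sum_{j\in J_i}z'_j\le\sum_{j\in J_i}\xi_j+2$ for all $i$.*

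**Proof.** Consider the face of $P$ that maximizes a given linear function. Split every class into blocks of coordinates with equal coefficients in this function. The vertices of the face are obtained by giving each block a fixed multiset of values, in an arbitrary order. Call a coordinate *free* if it is not constant on the face. A block whose values are all equal has no free coordinates. Any other block, say with $b\ge2$ coordinates, has $b$ free coordinates and contributes $b-1$ to the dimension. Thus a face with $f$ free coordinates has dimension at least $f/2$.

Start at $\xi$, and let $F$ be the smallest face containing the current point. Suppose that $F$ has $f>0$ free coordinates. At most $f/3<\dim F$ of the sets $J_i$ contain three or more free coordinates. We can therefore move along a line in $F$, preserving the sums over these sets, until we reach a smaller face. Repeating this leads to a vertex.

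A coordinate that is not free never changes again. The sum over $J_i$ is preserved until $J_i$ has at most two free coordinates, and each of these changes by at most $1$ afterwards. ∎

**Lemma 9.** *There are estimates $z_j\ge p_j$ for the large jobs, described by $O(T\log(mT))$ bits, with the following properties. Their sum is at most $1+\frac3T$ times the total size of the large jobs, and jobs of sizes $z_j$ can be scheduled with completion time at most $T+5$.*

**Proof.** Consider class $c$. Let $N=N_c$ and $k=\lceil T/c\rceil$, and list the sizes from the smallest, as $x_1\le\cdots\le x_N$. Round each $x_t$ up to a multiple $y_t$ of $\frac1k$, so $c\le y_t\le c+1$.

Split $\{1,\dots,N\}$ into the non-empty intervals $I_a=[2^a,2^{a+1})\cap\{1,\dots,N\}$. Let $w_a/k$ be the difference between the last and the first value of $y$ in $I_a$. The numbers $w_a$ are non-negative integers whose sum is at most $k$. Split $I_a$ into consecutive parts of length $\lceil2^a/(w_a+1)\rceil$, where the last part may be shorter. There are at most $w_a+1$ parts. Let $z_t$ be the largest value of $y$ in the part containing $t$.

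We describe $N$, the numbers $w_a$ in unary, and the increments of $k(z_t-c)$ from part to part in unary, starting from zero. This takes $O(k+\log(N+2))$ bits. The total over all classes is $O(T\log(mT))$.

In each part of $I_a$, at most $2^a/(w_a+1)$ entries increase when $y$ is replaced by $z$. Each increases by at most the range of $y$ in that part, and these ranges add up to at most $w_a/k$. Hence $\sum_{t\in I_a}(z_t-y_t)\le2^a/k$, which gives $\sum_{t\le r}(z_t-y_t)\le2r/k$ for every $r$. Let $u_t=(1+\frac3T)x_t$. Since $\frac1k\le\frac cT\le\frac{x_t}T$, we obtain
$$
\sum_{t\le r}z_t\le\sum_{t\le r}\Big(x_t+\frac3k\Big)\le\sum_{t\le r}u_t\qquad\text{for }r=1,\dots,N.\tag{4}
$$
Taking $r=N$ proves the claim about the sum of the estimates.

Next, some convex combination of permutations of $(z_t)$ is at most $(u_t)$ in every coordinate. Otherwise, by separation, there is a vector $\theta\ge0$ whose inner product with every permutation of $(z_t)$ exceeds $\sum_t\theta_tu_t$. Let $\theta^*$ be $\theta$ sorted in non-increasing order. The rearrangement inequality, followed by summation by parts and (4), gives
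$$
\sum_t\theta_tu_t\ge\sum_t\theta^*_tu_t\ge\sum_t\theta^*_tz_t .
$$
The last sum is the inner product of $\theta$ with a permutation of $(z_t)$, a contradiction.

Combining the classes, we find a point $\xi\in P$ with $\xi_j\le(1+\frac3T)p_j$ for all large jobs. Apply Lemma 8, where $J_i$ is the set of large jobs of machine $i$ in an optimal schedule. The resulting vertex is a permutation of $z$ whose sum over each $J_i$ is at most $T+5$. This is the required schedule. ∎

**Theorem 10.** *For every $m\ge2$, we have $B(m,\varepsilon)=O\big(\frac1\varepsilon\log\frac m\varepsilon\big)$.*

**Proof.** Let $T=\lceil5/\varepsilon\rceil$, and describe the estimates of Lemma 9. The large jobs are assigned by the lexicographically first optimal schedule for these estimates. Its estimated loads $\ell_i$ are at most $T+5$, and $\sum_i\ell_i+Q\le(1+\frac3T)W\le m(T+3)$. Lemma 1 with $C=T+4$ gives completion time at most $T+5\le(1+\varepsilon)T$, with no additional bits. ∎

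### 3.4 The ratio $\frac43$ for any number of machines

Here we scale so that $\lambda=1$, and call a job *big* if its size exceeds $0.3$. We show that six fixed patterns suffice for the big jobs. The other jobs leave enough slack to be assigned using rough estimates.

**Lemma 11.** *For every $m$, there are at most six assignments, each of a prefix of at most $3m$ jobs, such that for every realization one of them includes all big jobs and has loads of at most $\frac43$.*

**Proof.** For $0\le v\le m$, let $A_v$ be the following assignment of the first $3m-v$ jobs. Machine $i$ receives jobs $i$ and $2m+1-i$, and if $i>v$, it also receives job $3m+1-i$. We use $A_v$ for $v=\lfloor m/2^t\rfloor$, $t=0,\dots,4$, and one more assignment, defined in Case 3.

Fix an optimal schedule. Some machine has three of the first $2m+1$ jobs, so $p_{2m+1}\le\frac13$. We also have the following standard property, for $1\le i\le m$:
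$$
\text{if }p_{2m+1-i}>\tfrac13,\text{ then }p_i+p_{2m+1-i}\le1.\tag{5}
$$
Indeed, in this case each machine has at most two of the first $2m+1-i$ jobs, so at most $i-1$ machines have exactly one of them. Thus one of the jobs $1,\dots,i$ shares a machine with another of these jobs. By (5) and $p_i\le1$, we always have $p_i+p_{2m+1-i}\le\frac43$.

Each machine of the optimal schedule has at most three big jobs. Let their total number be $3m-u$. At most $u$ machines have fewer than three big jobs, and at most $\lfloor u/2\rfloor$ have fewer than two. Consequently, at most $2u$ jobs are larger than $0.4$, at most $u$ are larger than $0.5$, and at most $\lfloor u/2\rfloor$ are larger than $0.7$.

*Case 1: $u\ge m$.* The assignment $A_m$ has the required properties.

*Case 2: $\lfloor m/16\rfloor\le u<m$.* Take the smallest $t$ with $v=\lfloor m/2^t\rfloor\le u$. Then $1\le t\le4$ and $\lfloor u/2\rfloor\le v$. The assignment $A_v$ includes all big jobs. Consider a machine $i>v$. If $p_{2m+1-i}>\frac13$, its load is at most $1+\frac13$ by (5). Suppose that $p_{2m+1-i}\le\frac13$. If $i>u$, the load is at most $0.5+\frac13+\frac13$. If $i\le u$, the third job is not big, and the load is at most $0.7+\frac13+0.3=\frac43$.

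*Case 3: $u<\lfloor m/16\rfloor$.* Let $h=2\lfloor m/16\rfloor$, so $2u\le h$ and $5h\le m$. We assign the first $3m$ jobs. Each of the jobs $1,\dots,h$ shares a machine with one job of index above $2m$. Another $h$ machines receive four jobs of indexes above $2m$ each. These loads are at most $\frac43$. The remaining $3(m-2h)$ jobs have sizes of at most $0.4$, and they are assigned three per machine. ∎

**Theorem 12.** *There is an absolute constant $K$ such that $M(m,\frac13)\le K$ for all $m\ge2$.*

**Proof.** The description specifies a suitable assignment from Lemma 11, and estimates for the first $3m$ sizes. Split these jobs into at most $300$ consecutive blocks of length at most $b=\lceil m/100\rceil$. The estimate for a job is the largest size in its block, rounded up to a multiple of $\frac1{200}$. There are at most $6\cdot201^{300}$ descriptions.

The total overestimate is at most $(b-1)p_1+\frac{3m}{200}\le\frac m{40}$. Hence Lemma 1 applies to the estimated loads of the chosen assignment, with $C=\frac{31}{30}$. The unassigned jobs are not big, so a machine that receives more jobs ends with a load of at most $\frac{31}{30}+0.3=\frac43$. The other loads are at most $\frac43$ by Lemma 11. ∎

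### 3.5 Discussion

The estimates of Lemma 9 are useful also when jobs arrive online in an arbitrary order. They remove a factor of $\log\frac1\varepsilon$ from the exponent in [1].

**Proposition 13.** *Online makespan minimization on $m\ge 2$ identical machines has a $(1+\varepsilon)$-competitive algorithm with $(m/\varepsilon)^{O(1/\varepsilon)}$ parallel schedules.*

**Proof.** Suppose first that the optimal completion time is known, and scale it to $T=\lceil10/\varepsilon\rceil$. For every possible description in Lemma 9, we maintain a schedule that reserves slots of sizes $z_j$, placed optimally on the machines. A large job takes the smallest free slot in which it fits, or an arbitrary machine if there is no such slot. A small job goes to a machine minimizing the total size of its slots and small jobs.

For the correct description, the large jobs that have not arrived can always be matched to free slots in which they fit. This holds initially, since $z_j\ge p_j$. If an arriving job takes the slot matched to another job, then its own matched slot is at least as large, and the other job can use it. Thus all large jobs receive slots. The slots and the small jobs have total size at most $m(T+3)$, so a machine that receives a small job has load at most $T+4$. The completion time is at most $T+5\le(1+\frac\varepsilon2)T$.

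By [1, Theorem 1], a $\rho$-competitive algorithm that knows the optimal value gives a $(\rho+\delta)$-competitive algorithm that does not, for any $0<\delta\le1$. The number of schedules is multiplied by $\lceil\log(1+\frac{6\rho}\delta)/\log(1+\frac\delta{3\rho})\rceil$. We apply this with $\rho=1+\frac\varepsilon2$ and $\delta=\frac\varepsilon2$. ∎

Two questions remain. The three logarithmic factors in Theorem 7 come from the number of groups, the choice of $H$, and the cost of writing an integer. Theorem 3 avoids them for fixed $m$, but we do not know whether $B(m,\varepsilon)=O(\Phi(m,\varepsilon))$ holds for all $m$. In addition, the constant in Theorem 12 was not optimized, and we do not know the smallest number of solutions that gives the ratio $\frac43$ for all $m$.

## 4 Lower bounds for a small number of machines

The constructions of Propositions 14 and 15 have a common form. We choose jobs called *items*, and partition them into $m$ groups, some of which may be empty. Given a target $Z$, we add one job for each group, called its *anchor*, whose size is $Z$ minus the total size of the group. Then $\lambda=Z$ and $W=mZ$. The anchors will be the first $m$ jobs, and they will be so large that a good solution assigns one to each machine.

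In the first construction, the size of an item is $1$ modulo $2k$ if it is marked, and $0$ modulo $2k$ otherwise. Some anchors leave a gap that is $k$ modulo $2k$. Filling such a gap almost exactly requires almost $k$ marked items.

**Proposition 14.** *Let $m\ge2$ and $k\ge1$ be integers. If $\varepsilon\le\frac1{6000mk^2}$, then $B(m,\varepsilon)\ge mk/4$.*

**Proof.** Let $a=\lfloor m/2\rfloor$, so $2a\le m\le3a$. Let $n=4ak$ and $Z=30k^2n$. We define one realization for every set $A\subseteq\{1,\dots,n\}$ with $|A|=ak$. There are $n$ items, and those of $A$ are *marked*. Item $j$ has size $2k(2n-j)+1$ if it is marked, and $2k(2n-j)$ otherwise. These sizes decrease with $j$, and they lie in $[2kn,4kn]$.

Split the marked items into $a$ groups of $k$ items, and the unmarked items into $a$ groups of $3k$ items. If $m$ is odd, add an empty group. A marked group has total size in $[2k^2n,4k^2n]$, and an unmarked group has total size in $[6k^2n,12k^2n]$. Every anchor has size at least $18k^2n$, so item $j$ is job $m+j$. The anchors of the marked groups are jobs $1,\dots,a$ if $m$ is even, and jobs $2,\dots,a+1$ if $m$ is odd. None of these indexes depends on $A$.

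Fix a solution, and let $S$ be the set of items that share a machine with an anchor of a marked group. The set $S$ depends only on the solution. Let $\tau=k/100$, and note that $\varepsilon Z\le\frac n{200m}\le\tau$. We show that if the completion time for the realization of $A$ is at most $Z+\tau$, then
$$
|A\setminus S|+|S\setminus A|\le n/20.\tag{6}
$$

Two anchors have total size above $Z+\tau$, so each machine has exactly one anchor. Let $\delta_i$ be $Z$ minus the load of machine $i$. Since $\delta_i\ge-\tau$ and $\sum_i\delta_i=0$, we have $\sum_i|\delta_i|\le2m\tau\le6a\tau$.

Consider a machine $i$ with an anchor of a marked group, and let $\mu_i$ be its number of marked items. Then $\delta_i\equiv k-\mu_i\pmod{2k}$. If $\mu_i<k$, then $0<k-\mu_i\le k$, so every integer with this residue has absolute value at least $k-\mu_i$. Thus $k-\mu_i\le|\delta_i|$ in all cases. Summing over these $a$ machines gives $|A\setminus S|\le6a\tau$.

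The load bound for the same machines gives $p(S)\le p(A)+a\tau$. Therefore
$$
2kn\,|S\setminus A|\le4kn\,|A\setminus S|+a\tau,
$$
and $|S\setminus A|\le13a\tau$. Since $19a\tau=0.19ak<n/20$, this proves (6).

The binary entropy of $\frac1{20}$ is below $0.3$. By (6), one solution is therefore good for at most $2^{0.3n}$ sets $A$. The number of sets is $\binom n{n/4}\ge4^{n/4}=2^{n/2}$. Hence $B(m,\varepsilon)\ge n/5\ge\frac4{15}mk\ge mk/4$. ∎

## 5 Lower bounds for a large number of machines

When $m$ is large, we can use small integer sizes, so that a good solution has to be optimal. We construct many realizations, no two of which have a common optimal solution.

**Proposition 15.** *Let $t$ be an integer with $1\le t\le m/2$. If $\varepsilon<\frac1{8t+1}$, then $M(m,\varepsilon)\ge\big(1+\lfloor\frac m{2t}\rfloor\big)^t$.*

**Proof.** Let $h=\lfloor\frac m{2t}\rfloor$ and $Z=8t+1$. For $a=1,\dots,t$, there are $2h$ items of size $t+a$. Given $y\in\{0,\dots,h\}^t$, split the items of size $t+a$ into $y_a$ pairs and $2(h-y_a)$ singletons. This gives at most $2ht\le m$ groups, and we add empty groups to reach $m$. The anchors have sizes of at least $4t+1$, so the indexes of the items do not depend on $y$.

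Since $(1+\varepsilon)Z<Z+1$, a good solution has load exactly $Z$ on every machine. It also has one anchor per machine. An anchor of a singleton leaves a gap in $[t+1,2t]$, which can only be filled by one item of exactly that size. An anchor of a pair leaves a gap above $2t$, which requires at least two items. An anchor of an empty group leaves no gap.

Thus exactly $2(h-y_a)$ items of size $t+a$ have no other item on their machines. The solution determines these numbers, and so it determines $y$. ∎

The next construction covers all $\varepsilon<\frac13$. Its inputs for $y=1,2$ appear in the two-solution lower bound of [6], and an analogous bound for online scheduling is proved in [1].

**Proposition 16.** *If $\varepsilon<\frac13$, then $M(m,\varepsilon)\ge\lfloor m/2\rfloor+1$.*

**Proof.** For $0\le y\le\lfloor m/2\rfloor$, take $y$ jobs of size $3$, $m-2y$ jobs of size $2$, and $m+y$ jobs of size $1$. There are $2m$ jobs, with $W=3m$ and $\lambda=3$. A solution with completion time below $4$ has all loads equal to $3$. It therefore has exactly $y$ machines with exactly one of the first $2m$ jobs. Different values of $y$ thus require different solutions. ∎

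We can now combine the bounds. They are summarized in Table 1.

**Theorem 17.** *Let $m\ge2$.*

1. *For $0<\varepsilon<\frac13$, we have $B(m,\varepsilon)=\Omega(\Phi(m,\varepsilon))$ and $B(m,\varepsilon)=O\big(\Phi(m,\varepsilon)\log^3\frac1\varepsilon\big)$, with absolute constants.*
2. *For $0<\varepsilon<\frac13$ and $m\ge1/\varepsilon^2$, we have $M(m,\varepsilon)=m^{\Theta(1/\varepsilon)}$, with absolute constants.*
3. *For fixed $m$ and $0<\varepsilon<\frac13$, we have $M(m,\varepsilon)=2^{\Theta(1/\sqrt\varepsilon)}$. The best competitive ratio with $M\ge2$ solutions is $1+\Theta(1/\log^2M)$. Here the constants depend on $m$.*
4. *For a fixed $\varepsilon>0$, the numbers $M(m,\varepsilon)$ are bounded over all $m$ if and only if $\varepsilon\ge\frac13$.*

**Proof.** We start with the lower bound in part 1. If $\varepsilon>\frac1{10}$, then $\Phi(m,\varepsilon)=O(\log m)$, and Proposition 16 suffices. For $\varepsilon\le\frac1{10}$ there are three cases.

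- If $m\le\frac1{6000\varepsilon}$, Proposition 14 with $k=\lfloor(6000m\varepsilon)^{-1/2}\rfloor$ gives $B(m,\varepsilon)=\Omega(\sqrt{m/\varepsilon})$.
- If $\frac1{6000\varepsilon}<m\le\frac1\varepsilon$, Proposition 15 with $t=\min\{\lfloor\frac1{10\varepsilon}\rfloor,\lfloor\frac m2\rfloor\}$ gives $B(m,\varepsilon)\ge t=\Omega(\frac1\varepsilon)$. In this range, $\Phi(m,\varepsilon)\le\frac1\varepsilon$.
- If $m>\frac1\varepsilon$, Proposition 15 with $t=\lfloor\frac1{10\varepsilon}\rfloor$ gives $B(m,\varepsilon)\ge\frac1{20\varepsilon}\log(5m\varepsilon)$.

In the last two cases the proposition applies, since $8t+1\le9t<\frac1\varepsilon$.

The upper bound in part 1 is Theorem 7 when $m\le\frac1\varepsilon$. For $m>\frac1\varepsilon$, Theorem 10 gives $B(m,\varepsilon)=O(\frac1\varepsilon\log m)$, and
$$
\log m\le\log(2m\varepsilon)+\log\tfrac1\varepsilon\le2\log(2m\varepsilon)\log\tfrac1\varepsilon .
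$$
If $m\ge1/\varepsilon^2$, then $\log m\le2\log(2m\varepsilon)$, which proves part 2.

The first statement of part 3 follows from part 1 and Theorem 3. Solving for $\varepsilon$ gives the second statement, where for bounded $M$ we use the upper bound $\frac53$ for a single solution [12]. Part 4 follows from Theorem 12 and Proposition 16. ∎

| Number of machines | Lower bound | Upper bound |
|---|---|---|
| fixed $m$ | $\Omega(1/\sqrt\varepsilon)$ | $O(1/\sqrt\varepsilon)$ |
| $m\le1/\varepsilon$ | $\Omega(\sqrt{m/\varepsilon})$ | $O(\sqrt{m/\varepsilon}\,\log^3\frac1\varepsilon)$ |
| $1/\varepsilon<m<1/\varepsilon^2$ | $\Omega(\frac1\varepsilon\log(2m\varepsilon))$ | $O(\frac1\varepsilon\log m)$ |
| $m\ge1/\varepsilon^2$ | $\Omega(\frac1\varepsilon\log m)$ | $O(\frac1\varepsilon\log m)$ |

*Table 1: Bounds on $B(m,\varepsilon)$, the logarithm of the number of solutions needed for ratio $1+\varepsilon$, where $0<\varepsilon<\frac13$. Only the constants in the first row depend on $m$.*
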